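# The Exact Noise Threshold for Momentum on Variance-Normalized Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Patitucci and Mokhtari give a fast rate for their optimizer MVN-Grad when the noise is smaller than the gradient in every coordinate. We determine exactly how far this assumption can be relaxed. For a general class of relative noise laws, convergence is decided by the worst-case mean of the lowest $\sqrt{\beta_2}$-fraction of the noise multiplier. If this number is positive, MVN-Grad converges on every smooth objective that is bounded below, even with infinite noise variance. If it is negative, MVN-Grad can diverge on a one-dimensional convex function at every step size. In particular, the admissible noise-to-gradient ratio rises from $1$ to $\max\{1,\sqrt{\beta_2}/(1-\sqrt{\beta_2})\}$, about $1998$ at $\beta_2=0.999$, and no further. Under a relative variance bound, LaProp and RMSProp tolerate strictly more noise, and we find the leading constant of their threshold. Under an absolute variance bound $\sigma^2$, the worst-case bias floor of MVN-Grad on separable convex problems is exactly $d\sigma^2(\beta_2^{-1/2}-1)$.

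## 1 Introduction

Adam-style methods divide each stochastic gradient by a statistic that depends on that same gradient. The resulting bias can reverse the direction of progress [RKK18]. On a fixed problem it can be controlled by increasing $\beta_2$, which suggests a critical value of $\beta_2$ for each noise level [SLHS21]. Convergent and divergent regions have been established for Adam, but their boundaries do not meet [ZCSSL22, ZLCLS26].

MVN-Grad [PM26] normalizes by a running variance and applies momentum afterwards. Its two convergence theorems raise two questions.

First, the dimension-free rate of [PM26, Theorem 3.4] assumes that the noise satisfies $|\xi_{t,i}|\le\delta|\nabla_iF(x_{t-1})|$ with $\delta<1$. No stochastic gradient can then have the wrong sign. That theorem also treats the variance estimate as constant. How large can $\delta$ be for the actual recursion?

Second, the general guarantee [PM26, Theorem 3.5] has a bias floor of order $d(1-\beta_2)G^3\sigma^3/\varepsilon^4$. How large is the true floor?

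**Contributions.** The two design choices of MVN-Grad together make its worst case exactly solvable. The ordering limits how much the noise can be reweighted, and the variance normalizer attains that limit.

- **An exact criterion.** The sign of one lower-tail mean separates convergence from divergence, for every $\beta_1$, $\beta_2$ and $\varepsilon$ (Theorems 3.1 and 3.2). We know of no earlier Adam-type method whose noise threshold has been located exactly.
- **Closed-form thresholds.** We obtain the critical noise level under every moment bound, including heavy tails (Corollary 3.3).
- **The cost of variance normalization.** Second-moment normalization tolerates strictly more relative variance at every $\beta_2$. Its critical strong-growth constant is $(2+o(1))/(1-\beta_2)$ (Theorem 3.4).
- **The exact bias floor.** On separable convex problems the floor is at most $d\sigma^2(\beta_2^{-1/2}-1)$, uniformly in $G$ and $\varepsilon$, and this constant is optimal (Theorem 3.5).

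**Additional related work.** Our counterexample develops the two-point construction of [RKK18], and our potential function follows [WZMC23, WFZZC23]. Appendix A gives details and further credits.

## 2 Algorithm and Noise Model

Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth and bounded below. Write $\Delta_0=F(x_0)-\inf F$ and $\mu_t=\nabla F(x_{t-1})$. Fix $\beta_1,\beta_2\in(0,1)$ and $\varepsilon>0$, and put
$$q=\sqrt{\beta_2},\qquad b=1-\beta_2 .$$
Starting from $m_0=r_0=u_0=0$, MVN-Grad performs the coordinate-wise updates
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & r_t&=\beta_2r_{t-1}+b\,(g_t-m_t)^2,\\
Y_t&=(\sqrt{r_t}+\varepsilon)^{-1}, & z_t&=g_tY_t,\\
u_t&=\beta_1u_{t-1}+(1-\beta_1)z_t, & x_t&=x_{t-1}-\eta u_t .
\end{aligned}
$$
As in the analysis of [PM26], there is no bias correction and no offset inside $r_t$.

LaProp [ZWU20] replaces $(g_t-m_t)^2$ by $g_t^2$. For LaProp we also allow $\beta_1=0$, which gives RMSProp. AdaBelief [Z+20] keeps the variance normalizer but uses $x_t=x_{t-1}-\eta m_tY_t$.

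**Noise classes.** A *noise class* $\mathcal W$ is a nonempty set of laws on $\mathbb R$ with mean one that is closed under finite mixtures and under contractions. Here $W'$ is a *contraction* of $W$ if $\mathbb E\psi(W')\le\mathbb E\psi(W)$ for all convex $\psi$. The main examples are
$$\mathcal W_{\alpha,\delta}=\{W:\ \mathbb EW=1,\ \|W-1\|_{L^\alpha}\le\delta\},\qquad 1\le\alpha\le\infty .$$

**Assumption 2.1.** For all $t$ and $i$, we have $g_{t,i}=w_{t,i}\,\mu_{t,i}$, where the law of $w_{t,i}$ given the history $\mathcal F_{t-1}$ lies in $\mathcal W$.

The relative noise bound of [PM26] is the case $\mathcal W_{\infty,\delta}$ with $\delta<1$. The class $\mathcal W_{2,\delta}$ is the coordinate-wise strong growth condition $\mathbb EW^2\le\rho$, with $\rho=1+\delta^2$.

We measure stationarity by
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|_2 .$$
A method *tolerates* $\mathcal W$ if $\lim_{\eta\to0}\limsup_{T\to\infty}\mathcal G_T=0$ for every $d$, $F$, $x_0$ and every oracle satisfying Assumption 2.1.

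**The tail margin.** Let $Q_W$ be the quantile function of $W$. Define
$$\mathrm{LT}_q(W)=\frac1q\int_0^qQ_W(y)\,dy,\qquad \Gamma=\inf_{W\in\mathcal W}\mathrm{LT}_q(W).$$
Thus $\mathrm{LT}_q(W)$ averages the lowest $q$-fraction of outcomes. It is the lower-tail conditional value-at-risk. The next two paragraphs give the intuition for its role.

**(A) The ordering.** Momentum is a linear filter applied last, so the total weight given to $g_t$ is $Y_t$. Since $r_t\ge\beta_2r_{t-1}$,
$$0\le Y_t\le Y_{t-1}/q. \tag{1}$$
In a steady state the average weight does not change. The noise law is therefore reweighted by a density of at most $1/q$, and the smallest mean that such a density can produce is $\mathrm{LT}_q$.

**(B) The normalizer.** A repeated gradient eventually adds nothing to the variance estimate, whatever its sign or size. During a run of identical wrong-sign gradients, the weight grows at essentially the largest rate that (1) permits.

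## 3 Theoretical Guarantees

We first state the two halves of the criterion, then compare the normalizers, and finally compute the bias floor. All proofs are in Appendix B.

### 3.1 Convergence under a positive margin

**Theorem 3.1.** *Let Assumption 2.1 hold with $\Gamma>0$, and run MVN-Grad or LaProp.*

*(i) There are $c,C>0$, depending only on $(\beta_1,\beta_2,\Gamma)$, such that for $\eta\le c\varepsilon/L$,*
$$\mathcal G_T\le C\big(\sqrt{\varepsilon E}+\sqrt d\,E\big),\qquad E=\frac{\Delta_0}{\eta T}+Ld\eta .$$

*(ii) If also $\mathbb EW^2\le\rho$ on $\mathcal W$, then with $c,C$ depending in addition on $\rho$, every $\eta\le c\varepsilon/L$ gives*
$$\mathcal G_T\le C\Big(\sqrt{\frac{\varepsilon\Delta_0}{\eta T}}+\frac{\Delta_0}{\eta T}\Big).$$

*If $\Gamma=0$ and $\|g_t\|_\infty\le G$ almost surely, both parts hold with constants that depend on $G/\varepsilon$ in place of $\Gamma$.*

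Part (i) needs no moment beyond the first. Part (ii) gives $\mathcal G_T\le\tau$ after $O(L\Delta_0/\tau^2+L\Delta_0/(\varepsilon\tau))$ steps. This bound is dimension-free and does not assume that the variance estimate stabilizes.

The bound also holds for LaProp. This is consistent with the lower bound in [PM26, Theorem 3.4(ii)], which concerns limiting sign dynamics and a starting point that depends on $T$.

**Challenges in the analysis.** A single update can point the wrong way in expectation even when $\Gamma>0$. We charge any such loss to a decrease of $\mu_t^2Y_t$. The exchange rate is the dual variable of $\mathrm{LT}_q$, which is why no constant factor is lost in the threshold. For heavy tails we show that $|z_t|\le|z_{t-1}|/q+O(1)$. This lets first moments of the noise control the second moment of the update.

### 3.2 Divergence under a negative margin

Let $F_M$ be the convex Huber function with $F_M'(x)=M\max\{-1,\min\{x,1\}\}$.

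**Theorem 3.2.** *Suppose $\Gamma<0$. There are constants $M_0,\pi_0>0$ and a bounded process $(w_t)$ with conditional laws in $\mathcal W$, depending only on $(\mathcal W,\beta_1,\beta_2)$, with the following property. Let $M\ge M_0\varepsilon$, $x_0=2$ and $g_t=w_tF_M'(x_{t-1})$. Then, for every $\eta>0$, both MVN-Grad and AdaBelief satisfy*
$$\mathbb P\big(F_M'(x_t)=M\text{ for all }t,\text{ and }x_t\to+\infty\big)\ge\pi_0 .$$
*This probability tends to one as $\eta\to0$. If $\beta_2\ge\max\{\beta_1^2,1/4\}$, the $w_t$ can be taken i.i.d. with two values.*

The gradients in this example are bounded. Hence, among bounded oracles,
$$\text{MVN-Grad tolerates }\mathcal W\iff\Gamma\ge0 .$$
Neither $\beta_1$ nor $\varepsilon$ moves this boundary. For standard hyperparameters, restricting to i.i.d. noise does not move it either.

**Corollary 3.3.** *MVN-Grad tolerates $\mathcal W_{\alpha,\delta}$ if $\delta<\delta^\star_\alpha$, and does not if $\delta>\delta^\star_\alpha$, where*
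$$\delta_\alpha^\star=\big(q+q^\alpha(1-q)^{1-\alpha}\big)^{1/\alpha},\qquad \delta^\star_\infty=\max\Big\{1,\frac q{1-q}\Big\}.$$
*In particular, its critical strong-growth constant is $\rho^{\rm MV}=1/(1-\sqrt{\beta_2})$. Equivalently, the critical decay parameter is $\beta_2^\star=(1-1/\rho)^2$.*

| $\beta_2$ | $\delta_1^\star$ (first moment) | $\delta_2^\star$ (variance) | $\delta_\infty^\star$ (almost sure) |
|---|---|---|---|
| 0.95 | 1.949 | 6.20 | 38.5 |
| 0.99 | 1.990 | 14.09 | 198.5 |
| 0.999 | 1.999 | 44.70 | 1998.5 |

### 3.3 Comparison of the two normalizers

Let $\rho^{\rm LP}$ be the supremum of the strong-growth constants that LaProp tolerates.

**Theorem 3.4.** *For every $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, we have $\rho^{\rm LP}>1/(1-\sqrt{\beta_2})$. Moreover, $(1-\beta_2)\rho^{\rm LP}\to2$ as $\beta_2\to1$, uniformly in $\beta_1$.*

At each $\beta_2$ there is therefore a range of noise levels at which LaProp always converges and MVN-Grad can diverge. The reverse cannot happen on any noise class with $\Gamma\neq0$, by Theorems 3.1 and 3.2.

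**Comparison with earlier thresholds.** Taking $\beta_1=0$ gives the leading constant for RMSProp. The coordinate-wise analysis of [WFZZC23, Theorem 1] requires $(1-\beta_2)\rho\le\beta_2^{5/2}/8$ in that case, although it also allows additive noise and $\varepsilon=0$. In our setting, the constant $1/8$ becomes $2$, which is optimal.

### 3.4 The exact bias floor

We now replace Assumption 2.1 by the oracle of [PM26, Theorem 3.5]:
$$g_t=\mu_t+\xi_t,\quad \mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\quad \mathbb E[\xi_{t,i}^2\mid\mathcal F_{t-1}]\le\sigma^2,\quad \|g_t\|_\infty\le G. \tag{2}$$

**Theorem 3.5.** *Suppose (2) holds and $F$ is convex and separable across coordinates. Then MVN-Grad satisfies*
$$\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le d\sigma^2\big(\beta_2^{-1/2}-1\big).$$
*For every $(d,\sigma,\beta_1,\beta_2)$, the supremum of the left side over $\varepsilon$, $G$ and such problems equals the right side.*

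So a floor cannot be removed from the general guarantee. No bound that is uniform in $G$ and $\varepsilon$ can be smaller than this one.

## 4 Conclusion

The lowest $\sqrt{\beta_2}$-fraction of the noise decides whether MVN-Grad converges. The method tolerates far more noise than its original analysis assumes, but strictly less relative variance than LaProp.

These are worst-case statements. The convergence bounds use $\eta=O(\varepsilon/L)$, as does [PM26, Theorem 3.5], and the counterexample needs a large ratio $M/\varepsilon$ near the threshold. We do not prove a matching convergence theorem for AdaBelief, an exact value of $\rho^{\rm LP}$ at fixed $\beta_2$, or an exact floor beyond separable convex problems.

## A Extended related work

**Divergence examples.** Reddi et al. [RKK18] combine frequent small wrong-sign gradients with rare large correct ones. Zhuang et al. [Z+21] report that AdaBelief also fails on such examples. Kim [Kim26] uses a two-point oracle on a linear stretch of a convex function to show that Adam slows down at signal level $\sigma\sqrt{1-\beta_2}$. We use the same kind of instance. The new step is to compare the probability $p^k$ of a run with its weight $q^{-k}$.

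**Convergence for large $\beta_2$.** The results of [SLHS21, ZCSSL22, ZLCLS26] concern finite sums under a norm-wise growth condition, with shuffling or sampling with replacement. Our condition is coordinate-wise and our oracle is conditionally unbiased, so we do not cover shuffling. For Adam with bounded gradients, [DBBU22] gives a floor of order $dG^2\sqrt{1-\beta_2}$.

**Techniques.** Potentials of the form $\mu_t^2Y_t$ appear in [WZMC23, WFZZC23]. Placing the true gradient in a surrogate denominator goes back to [WWB20]. The virtual iterate is standard and is used in [PM26], whose spike bound also motivates inequality (6) below. The mean–variance tail bound in B.5 and B.6 is due to Scarf [Sca58].

## B Theory

Write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Expressions without norms or inner products refer to one coordinate. Note that $Y_0=1/\varepsilon$ and $g_t-m_t=\beta_1(g_t-m_{t-1})$.

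### B.1 Auxiliary lemmas

**Lemma B.1.** *Let $(Y_t)$ be adapted and satisfy (1). If $\Lambda$ is $\mathcal F_{t-1}$-measurable and $X$ is conditionally integrable, then*
$$\mathbb E_{t-1}[XY_t]\ge\Lambda\,(\mathbb E_{t-1}Y_t-Y_{t-1})+\Big(\Lambda-\tfrac1q\mathbb E_{t-1}(\Lambda-X)_+\Big)Y_{t-1}.$$

*Proof.* Take conditional expectations in $XY_t\ge\Lambda Y_t-(\Lambda-X)_+Y_{t-1}/q$. ∎

**Lemma B.2.** *For MVN-Grad and LaProp, $\sum_{t\le T}\|u_t\|^2\le\sum_{t\le T}\|z_t\|^2$. Moreover, every $L$-smooth $V$ that is bounded below satisfies*
$$\sum_{t=1}^T\langle\nabla V(x_{t-1}),z_t\rangle\le\frac{V(x_0)-\inf V}{\eta}+\frac{L\eta}{1-\beta_1}\sum_{t=1}^T\|z_t\|^2 .$$

*Proof.* Summing $\|u_t\|^2\le\beta_1\|u_{t-1}\|^2+(1-\beta_1)\|z_t\|^2$ gives the first claim. The sequence $\tilde x_t=x_t-\frac{\eta\beta_1}{1-\beta_1}u_t$ satisfies $\tilde x_0=x_0$ and $\tilde x_t=\tilde x_{t-1}-\eta z_t$. By smoothness,
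$$V(\tilde x_t)\le V(\tilde x_{t-1})-\eta\langle\nabla V(x_{t-1}),z_t\rangle+\frac{L\eta^2\beta_1}{1-\beta_1}\|u_{t-1}\|\|z_t\|+\frac{L\eta^2}2\|z_t\|^2 .$$
Sum over $t$, then apply Cauchy–Schwarz and the first claim. ∎

For a parameter $\omega\ge0$, define
$$P_t=\frac{\mu_t^2}{Y_{t-1}^{-1}+\omega|\mu_t|},\quad P_t^+=\frac{\mu_t^2}{Y_t^{-1}+\omega|\mu_t|},\quad \mathcal P=\sum_{t\le T}\sum_i\mathbb EP_{t,i},\quad Z=\sum_{t\le T}\mathbb E\|z_t\|^2 .$$

**Lemma B.3.** *Run MVN-Grad or LaProp. Suppose that $Z<\infty$, and that constants $\gamma\in(0,1]$ and $\lambda,K,D,\chi\ge0$ satisfy:*

- *(a) $\mathbb E_{t-1}[\mu_tz_t]\ge\gamma P_t+\lambda(\mathbb E_{t-1}P_t^+-P_t)$ in every coordinate;*
- *(b) $Z\le K\mathcal P/\varepsilon+DT$;*
- *(c) $\mathbb E_{t-1}\|g_t\|_\infty\le\chi\|\mu_t\|$.*

*Let $J=\lambda+1/(1-\beta_1)$. If $\eta\le\gamma\varepsilon/(2LJ(1+K))$, then*
$$\mathcal G_T\le\sqrt{\varepsilon E'}+\Big(\omega+\frac{2\chi}{1-q}\Big)E',\qquad E'=\frac{4\Delta_0}{\gamma\eta T}+\frac{2JLD\eta}\gamma .$$

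*Proof.* Since $Z<\infty$, each $\mu_t$ is square integrable, and all expectations below are finite.

**Step 1: Telescoping.** The function $\phi(y)=y^2/(Y_{t-1}^{-1}+\omega|y|)$ is convex and satisfies $\phi'(y)^2\le4\phi(y)/\varepsilon$. So for $t\ge2$,
$$P_t-P_{t-1}^+=\phi(\mu_t)-\phi(\mu_{t-1})\le2\sqrt{P_t/\varepsilon}\,|\mu_t-\mu_{t-1}|\le\frac{L\eta}\varepsilon P_t+\frac{(\mu_t-\mu_{t-1})^2}{L\eta}.$$
We also have $\|\mu_t-\mu_{t-1}\|\le L\eta\|u_{t-1}\|$ and $\sum_iP_{1,i}\le\|\mu_1\|^2/\varepsilon\le2L\Delta_0/\varepsilon$. Since $P_T^+\ge0$,
$$\sum_{t\le T}\sum_i\mathbb E[P_{t,i}-P^+_{t,i}]\le\frac{2L\Delta_0}\varepsilon+\frac{L\eta}\varepsilon\mathcal P+L\eta Z .$$

**Step 2: The weighted gradient sum.** Combine Step 1 with (a) and Lemma B.2 for $V=F$:
$$\gamma\mathcal P\le\frac{\Delta_0}\eta+\frac{2\lambda L\Delta_0}\varepsilon+\frac{\lambda L\eta}\varepsilon\mathcal P+JL\eta Z .$$
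By (b) and the step-size condition, the right side is at most $2\Delta_0/\eta+\gamma\mathcal P/2+JL\eta DT$. Hence $\mathcal P\le TE'$.

**Step 3: Removing the weights.** Both normalizers satisfy $\sqrt{r_t}\le q\sqrt{r_{t-1}}+|g_t|+|m_t|$, and $\sum_t\|m_t\|_\infty\le\sum_t\|g_t\|_\infty$. By (c),
$$\sum_{t\le T}\mathbb E\|\sqrt{r_{t-1}}\|_\infty\le\frac{2\chi}{1-q}\,T\mathcal G_T .$$
Next, $\|\mu_t\|^2\le\big(\sum_iP_{t,i}\big)\big(\varepsilon+\|\sqrt{r_{t-1}}\|_\infty+\omega\|\mu_t\|\big)$. Taking square roots and applying Cauchy–Schwarz gives
$$\mathcal G_T^2\le E'\Big(\varepsilon+\Big(\omega+\frac{2\chi}{1-q}\Big)\mathcal G_T\Big).$$
Solving this quadratic inequality proves the lemma. ∎

### B.2 Proof of Theorem 3.1

We apply Lemma B.3 with $\omega=0$, so that $P_t=\mu_t^2Y_{t-1}$.

**Step 1: One multiplier for the whole class.** Put $f(\lambda,W)=\lambda-\mathbb E(\lambda-W)_+/q$. The Rockafellar–Uryasev formula [RU02] states that $\mathrm{LT}_q(W)=\max_\lambda f(\lambda,W)$, with the maximum attained at $Q_W(q)$.

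When $\Gamma\ge0$, this quantile lies in $I=[0,1/(1-q)]$. Indeed, $Q_W(q)\ge\mathrm{LT}_q(W)\ge0$ and $1\ge q\,\mathrm{LT}_q(W)+(1-q)Q_W(q)$.

Fan's minimax theorem [Fan53] gives $\max_I\inf_{\mathcal W}f=\inf_{\mathcal W}\max_If$ whenever $f$ is continuous and concave on a compact interval $I$ and affine on a convex set $\mathcal W$. These conditions hold here, so some $\lambda\in I$ satisfies
$$\lambda-\tfrac1q\mathbb E(\lambda-W)_+\ge\Gamma\qquad\text{for all }W\in\mathcal W. \tag{3}$$
In particular, $\mathbb E|W|=1+2\mathbb E(-W)_+\le\nu:=1+2/(1-q)$.

**Step 2: Condition (a).** If $\Gamma>0$, apply Lemma B.1 with $X=\mu_t^2w_t$ and $\Lambda=\lambda\mu_t^2$. By (3), condition (a) holds with $\gamma=\Gamma\le1$.

Now suppose $\Gamma=0$ and $\|g_t\|_\infty\le G$, so that $r_t\le4G^2$. Put $y_0=\varepsilon/(2G+\varepsilon)^2$. Then $Y_t\ge y_0$, and
$$\frac{Y_{t-1}}q-Y_t\ge\frac{(1-q)\varepsilon}{q(\sqrt{r_{t-1}}+\varepsilon)(q\sqrt{r_{t-1}}+\varepsilon)}\ge\Big(\frac1q-1\Big)y_0 .$$
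Thus $Y_t-y_0$ also satisfies (1). Apply Lemma B.1 to this sequence and add $y_0\mathbb E_{t-1}X=y_0\mu_t^2\ge\varepsilon y_0P_t$. This gives (a) with $\gamma=\varepsilon y_0$.

**Step 3: Finite variance.** If $\mathbb EW^2\le\rho$ on $\mathcal W$, then (1) gives
$$\mathbb E_{t-1}z_t^2\le\rho\mu_t^2Y_{t-1}^2/q^2\le\rho P_t/(q^2\varepsilon). \tag{4}$$
By induction on $t$, $Z<\infty$. Conditions (b) and (c) hold with $K=\rho/q^2$, $D=0$ and $\chi=\sqrt\rho$. This proves (ii).

**Step 4: First moments only.** In general, (1) gives
$$\mathbb E_{t-1}|z_t|\le\nu|\mu_t|Y_{t-1}/q. \tag{5}$$
Set $g_0=z_0=0$. For MVN-Grad,
$$|g_t|\le|g_t-m_{t-1}|+|m_{t-1}-g_{t-1}|+|g_{t-1}|\le\frac{\sqrt{r_t}}{\beta_1\sqrt b}+\frac{\sqrt{r_{t-1}}}{\sqrt b}+|g_{t-1}| .$$
Multiply by $Y_t$ and use (1). With $H=2/(\beta_1\sqrt b)$, we obtain
$$|z_t|\le(|z_{t-1}|+H)/q. \tag{6}$$
For LaProp, $|z_t|\le1/\sqrt b$, so (6) holds with $H=1/\sqrt b$.

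Bound one factor of $z_t^2$ by (6) and the other by (5):
$$\mathbb E_{t-1}z_t^2\le(|z_{t-1}|+H)\frac{\nu|\mu_t|Y_{t-1}}{q^2}\le\frac{z_{t-1}^2+H^2}2+\frac{\nu^2P_t}{q^4\varepsilon}.$$
Again $Z<\infty$ by induction. Summing gives (b) with $K=2\nu^2/q^4$ and $D=dH^2$. Condition (c) holds with $\chi=\nu\sqrt d$. This proves (i). ∎

### B.3 Proof of Theorem 3.2

**Step 1: Two-point laws.** Choose $W\in\mathcal W$ with $\mathrm{LT}_q(W)<0$. By continuity there is $p\in(q,1)$ with $a:=-\mathrm{LT}_p(W)>0$. For $\ell\in(0,a]$, let $W_\ell$ equal $-\ell$ with probability $p$, and otherwise equal
$$A(\ell)=\frac{1+p\ell}{1-p}\ge1+p .$$
Write $W=Q_W(U)$ with $U$ uniform on $(0,1)$. Then $W_a$ has the law of $\mathbb E[W\mid\mathbf 1\{U\le p\}]$, which is a contraction of $W$ by Jensen's inequality. Shrinking $W_a$ toward its mean gives every $W_\ell$ and the constant $1$. All these laws therefore lie in $\mathcal W$. Put $A=A(a)$ and $R=a+A$.

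Toss independent coins, each *low* with probability $p$ and *high* otherwise. In Steps 2–4, the symbols $m_t,r_t,Y_t,z_t$ refer to the recursion driven by $g_t=w_t$, with offset $\varepsilon'\le q^k$. The integer $k\ge1$ is chosen later. Put
$$h_k=\frac{a\,q^{-k}}{2(R+1)\sqrt{k+1}} .$$

**Step 2: The general oracle.** Define $w_t$ as follows.

- If $m_{t-1}>1+p/2$, set $w_t=1$.
- Otherwise, let $\ell=-m_{t-1}$ if $m_{t-1}\le-a/2$, and $\ell=a$ if not. Set $w_t=-\ell$ on a low coin and $w_t=A(\ell)$ on a high coin.

By induction $w_t,m_t\in[-a,A]$. Hence $\ell\in[a/2,a]$, $r_t\le R^2$, and each conditional law lies in $\mathcal W$.

Every positive $w_t$ satisfies $|w_t-m_{t-1}|\ge p/2$. At all times, therefore,
$$z_t\le U_t:=\frac{2A}{p\beta_1\sqrt b}.$$

During a run of low coins, $m_t$ first moves geometrically toward $1$ until it is at most $1+p/2$. It then moves geometrically toward $-a$ until it is at most $-a/2$. These two phases take at most $n_0$ steps, where $n_0$ depends only on $(a,p,\beta_1)$. For the rest of the run, $w_t=m_{t-1}=m_t$, so $r_t=q^2r_{t-1}$.

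Let $n=n_0+k$. If the last $n$ coins are low, then $w_t\le-a/2$ and $\sqrt{r_t}\le Rq^k$, which gives $z_t\le-h_k$.

**Step 3: The i.i.d. oracle.** Suppose $q\ge\max\{\beta_1,1/2\}$. Set $w_t=-a$ on a low coin and $w_t=A$ on a high coin, and let $n=k$.

At the $j$-th step of a low run, $|w-m|\le R\beta_1^j\le Rq^j$. After $k$ low coins we therefore have $r_t\le R^2(k+1)q^{2k}$, and again $z_t\le-h_k$.

Let $N_t$ be the length of the high run ending at $t$, with $N_t=0$ on a low coin. Just before a high run, $m\le\beta_1A$. Its first step therefore makes $\sqrt r\ge\sqrt b\,\beta_1(1-\beta_1)A$. It follows that
$$z_t\le U_t:=\frac{q^{-N_t}}{\sqrt b\,\beta_1(1-\beta_1)} .$$
Extending the coins to negative times can only increase $U_t$, and makes it stationary. Its mean is then finite, because $1-p<1/2\le q$.

**Step 4: Negative drift.** Let $y_t$ denote either $z_t$ or the AdaBelief direction $m_tY_t$. The two differ by at most $1/\sqrt b$. For both oracles,
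$$y_t\le\Theta_t:=U_t+b^{-1/2}-h_k\mathbf 1\{t\ge n\text{ and the last }n\text{ coins are low}\}.$$
By Birkhoff's ergodic theorem, almost surely
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Theta_t\le\bar U+b^{-1/2}-p^nh_k,$$
where $\bar U<\infty$ does not depend on $k$. Since $p>q$, we have $p^nh_k\to\infty$ as $k\to\infty$. Fix $k$ so that the right side is negative. Then, almost surely,
$$S_T:=\sum_{t\le T}y_t\to-\infty,\qquad \sup_TS_T\le S^\star:=\sup_{T\ge0}\sum_{t\le T}\Theta_t<\infty .$$

Suppose next that the first $j$ coins are low. For $t\le j$ we then have $w_t\le-a/2$ and $m_t\le-(1-\beta_1)a$. Hence $y_t\le-c_0$, where $c_0=(1-\beta_1)a/(2(R+1))$. After time $j$, the sequence $\Theta$ is bounded above by the same sequence built from the shifted coins, which is independent of the first $j$ coins. Therefore
$$\mathbb P\big(\sup_TS_T\le0\big)\ge\pi_0:=p^j\,\mathbb P(S^\star\le c_0j),$$
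and $\pi_0>0$ for large $j$.

**Step 5: The iterates.** Let $M_0=q^{-k}$ and $\varepsilon'=\varepsilon/M$. While the iterates stay in $[1,\infty)$, the algorithm receives $g_t=Mw_t$. By scaling, its normalized gradients are those analyzed above. During this time,
$$x_T=2-\eta(1-\beta_1)\sum_{j\le T}\beta_1^{T-j}S_j\quad\text{(MVN-Grad)},\qquad x_T=2-\eta S_T\quad\text{(AdaBelief)}.$$
On the event $\{\sup_TS_T\le1/\eta\}$, induction gives $x_T\ge1$ for all $T$, and then $x_T\to\infty$. This event has probability at least $\max\{\pi_0,\mathbb P(S^\star\le1/\eta)\}$, which tends to one as $\eta\to0$. ∎

### B.4 Proof of Corollary 3.3

Let $W^\circ$ equal $0$ with probability $q$ and $1/(1-q)$ otherwise. Then $\|W^\circ-1\|_{L^\alpha}=\delta_\alpha^\star$.

Take $W\in\mathcal W_{\alpha,\delta}$ and write $\mathrm{LT}_q(W)=1-x$, where $x\ge0$. The two-point contraction of $W$ at level $q$, constructed as in Step 1 of B.3, is $1+x(W^\circ-1)$. Hence $x\delta_\alpha^\star\le\delta$. A law of this two-point form attains equality, so $\Gamma=1-\delta/\delta_\alpha^\star$.

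Now apply Theorems 3.1 and 3.2. Finally, $1+(\delta_2^\star)^2=1/(1-q)$. ∎

### B.5 Proof of Theorem 3.4

**Part I: The strict inequality.** We verify Lemma B.3 for LaProp with $\lambda=\rho/2$ and a small $\omega\in(0,1)$. Coordinates with $\mu_t=0$ contribute nothing. For any other coordinate, write $w=w_t$ and $\mathbb E=\mathbb E_{t-1}$, and put
$$e=\frac1{|\mu_t|Y_{t-1}}+\omega,\qquad e'=\frac1{|\mu_t|Y_t}+\omega,\qquad \zeta=\operatorname{sign}(\mu_t)z_t=\frac w{e'-\omega}.$$
Then $P_t=|\mu_t|/e$ and $P_t^+=|\mu_t|/e'$. The LaProp recursion gives
$$qe+(1-q)\omega\le e'\le e+|w|,\qquad |\zeta|\le b^{-1/2},\qquad \zeta=\frac{w+\omega\zeta}{e'}. \tag{7}$$
It follows that
$$\frac{\mathbb E[\mu_tz_t]-\lambda(\mathbb EP_t^+-P_t)}{P_t}\ge B-\frac\omega{q\sqrt b},\qquad B:=\lambda+\mathbb E\Big[(w-\lambda)\frac e{e'}\Big]. \tag{8}$$

Let $X=(w-\lambda)_+$ and $x=\mathbb EX$. Then $\mathbb E(\lambda-w)_+=\lambda-1+x$. Also
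$$\lambda-1+2x=\mathbb E|w-\lambda|\le\sqrt{\rho-2\lambda+\lambda^2}=\lambda,$$
so $x\le1/2$. We bound $B$ in two cases.

*Case $e\le\sqrt\omega$.* By (7), $e'/e\ge q_\omega:=q+(1-q)\sqrt\omega$. Hence
$$B\ge\lambda-\frac{\lambda-1/2}{q_\omega}=\frac{1-\rho(1-q)(1-\sqrt\omega)}{2q_\omega}. \tag{9}$$

*Case $e>\sqrt\omega$.* By (7), $\sqrt\omega/(1+|w|)\le e/e'\le1/q$. Since $\mathbb E[X(1+|w|)]\le1+\rho$, Cauchy–Schwarz gives $\mathbb E[X/(1+|w|)]\ge x^2/(1+\rho)$. Hence
$$B\ge\lambda-\frac{\lambda-1+x}q+\frac{\sqrt\omega\,x^2}{1+\rho}\ge\frac{1-\rho(1-q)}{2q}+\frac{\sqrt\omega}{4(1+\rho)}. \tag{10}$$
The last step holds because the middle expression decreases in $x$ on $[0,1/2]$.

At $\rho=1/(1-q)$, the bounds (9) and (10) are both at least $\sqrt\omega/(4(1+\rho))$. Fix $\omega$ so small that this exceeds $\omega/(q\sqrt b)$. Both bounds are continuous in $\rho$. By (8), condition (a) therefore holds with some $\gamma>0$ for some $\rho>1/(1-q)$.

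By (7), $|z_t|\le(|w|+\omega/\sqrt b)/(qe)$. Since $e^{-2}\le P_t/\varepsilon$, we get $Z<\infty$ by induction, and condition (b) holds with $K=(\sqrt\rho+\omega/\sqrt b)^2/q^2$ and $D=0$. Condition (c) holds with $\chi=\sqrt\rho$. Lemma B.3 now shows that LaProp tolerates this $\rho$.

**Part II: The limit.** Part I gives $b\rho^{\rm LP}>1+q$, which tends to $2$. For the opposite bound, fix $a\in(0,1)$ and put $p=q^{1-a}$. Let the $w_t$ be i.i.d., equal to $-a$ with probability $p$ and to $(1+pa)/(1-p)$ otherwise. Their mean is one. As $b\to0$, their second moment $\rho$ satisfies
$$b\rho=bpa^2+\frac{b(1+pa)^2}{1-p}\longrightarrow\frac{2(1+a)^2}{1-a}.$$

Drive the LaProp recursion by $g_t=w_t$ with offset $1$. Let $\tilde r_t=b\sum_{j\ge0}\beta_2^jw_{t-j}^2$ be the stationary normalizer, and let $\tilde z_t=w_t/(\sqrt{\tilde r_t}+1)$. Since $z_t-\tilde z_t\to0$, the ergodic theorem gives $T^{-1}\sum_{t\le T}z_t\to\mathbb E\tilde z_0$ almost surely.

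Positive draws contribute at most $(1-p)/\sqrt b\le\sqrt b$ to this mean.

Let $k$ be the least integer with $q^k\le\sqrt b$. The last $k$ draws are all negative with probability $p^k\ge(q\sqrt b)^{1-a}$. On this event, $\tilde r_0\le b\tilde r_{-k}+1$. The variable $\tilde r_{-k}$ is independent of the event and has mean $\rho$. By Jensen's inequality,
$$\mathbb E\tilde z_0\le\sqrt b-\frac{a\,(q\sqrt b)^{1-a}}{\sqrt{b\rho+1}+1}.$$
This is negative for all small $b$, whatever $\beta_1$ is.

The partial sums of $z_t$ then tend to $-\infty$ and have a finite supremum. Apply Step 5 of B.3 with $M=\varepsilon$. It shows that LaProp diverges with probability tending to one as $\eta\to0$. Hence $\limsup_{b\to0}b\rho^{\rm LP}\le2(1+a)^2/(1-a)$. Let $a\to0$. ∎

### B.6 Proof of Theorem 3.5

Put $\theta=\sqrt{1/q-1}$, so that the claimed floor is $d\theta^2\sigma^2$.

**Part I: Upper bound.** By separability it suffices to treat one coordinate. Let $V$ be a primitive of $\operatorname{sign}(F')(|F'|-\theta\sigma)_+$. Then $V$ is $L$-smooth. Since $F$ is convex and bounded below, $\int_0^\infty(-F')_+$ and $\int_{-\infty}^0(F')_+$ are finite. Hence $V$ is also bounded below.

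Set
$$a_t=V'(x_{t-1}),\qquad \ell=\frac\sigma2\Big(\frac1\theta-\theta\Big),\qquad \Lambda_t=|a_t|(|\mu_t|+\ell).$$
Using $y_+=(y+|y|)/2$ and Cauchy–Schwarz,
$$\mathbb E_{t-1}(\Lambda_t-a_tg_t)_+=|a_t|\,\mathbb E_{t-1}\big(\ell-\operatorname{sign}(\mu_t)\xi_t\big)_+\le|a_t|\,\frac{\ell+\sqrt{\ell^2+\sigma^2}}2=\frac{\sigma|a_t|}{2\theta}.$$
Since $1/q=1+\theta^2$, we have $\Lambda_t-\sigma|a_t|/(2\theta q)=|a_t|(|\mu_t|-\theta\sigma)=a_t^2$. Lemma B.1 therefore gives
$$\mathbb E_{t-1}[a_tz_t]\ge\Lambda_t(\mathbb E_{t-1}Y_t-Y_{t-1})+a_t^2Y_{t-1}. \tag{11}$$

In the rest of this part, implied constants do not depend on $\eta$ or $T$. By (2), we have $|\mu_t|\le G$, $|z_t|,|u_t|\le G/\varepsilon$ and $1/(2G+\varepsilon)\le Y_t\le1/\varepsilon$. So $\Lambda_t$ is bounded and $|\Lambda_{t+1}-\Lambda_t|=O(\eta)$. Summation by parts gives
$$\Big|\sum_{t\le T}\Lambda_t(Y_t-Y_{t-1})\Big|=O(1+\eta T).$$
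Sum (11) and apply Lemma B.2 to $V$. This yields $\limsup_TT^{-1}\sum_{t\le T}\mathbb Ea_t^2=O(\eta)$. Since $|\mu_t|\le\theta\sigma+|a_t|$, Minkowski's inequality gives the upper bound.

**Part II: Lower bound.** Assume $\sigma>0$ and fix $M\in(0,\theta\sigma)$. By B.4, the class $\mathcal W_{2,\sigma/M}$ has margin $1-\theta\sigma/M<0$. Use the instance of Theorem 3.2 in each coordinate, with $\varepsilon\le M/M_0$.

This oracle is bounded and unbiased. Its variance is at most $\sigma^2$ because $|F_M'|\le M$, so (2) holds. With probability tending to one as $\eta\to0$, the squared gradient norm equals $dM^2$ at every iterate. Letting $M\uparrow\theta\sigma$ completes the proof. ∎

## References

- [DBBU22] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.
- [Fan53] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA 39, 1953.
- [Kim26] J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.
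- [PM26] F. Patitucci, A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204, 2026.
- [RKK18] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- [RU02] R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. J. Banking & Finance 26, 2002.
- [Sca58] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
- [SLHS21] N. Shi, D. Li, M. Hong, R. Sun. RMSprop converges with proper hyper-parameter. ICLR, 2021.
- [WFZZC23] B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. NeurIPS, 2023.
- [WWB20] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. JMLR, 2020.
- [WZMC23] B. Wang, H. Zhang, Z. Ma, W. Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. COLT, 2023.
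- [Z+20] J. Zhuang et al. AdaBelief optimizer: adapting stepsizes by the belief in observed gradients. NeurIPS, 2020.
- [Z+21] J. Zhuang et al. Momentum centering and asynchronous update for adaptive gradient methods. NeurIPS, 2021.
- [ZCSSL22] Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.
- [ZLCLS26] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
- [ZWU20] L. Ziyin, Z. T. Wang, M. Ueda. LaProp: separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.
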